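\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\Step}[2]{\par\medskip\noindent\textbf{Step~#1} (#2).\quad}
\def\P{\mathrm{pr}}
\def\1{\mathbb{I}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\FDR{\mathrm{FDR}}
\def\FDP{\mathrm{FDP}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\bR{\mathbb{R}}

\title{False Discovery Rate Control for Model-Agnostic Selection\\ without Signal Conditions}
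\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-Agnostic Selection with agent-X importance (MAS), due to Wen, Ren and Zou, selects covariates using a black-box learner and no model for the covariates. Its false discovery rate (FDR) is known to be asymptotically controlled when the dimension $p$ is polynomial in the sample size $n$, the number of strong signals diverges, and conditions on moments and weights hold. We prove a finite-sample bound for the same procedure that holds for every distribution, learner and signal configuration. In the usual situation where the null covariates share one influence function, it yields asymptotic FDR control for $\log p=o(n)$, with the standard offset in the threshold and with no condition on signals, moments or convergence of the weights. Examples show that neither this range of $p$ nor the required order of the estimation remainder can be relaxed. For general influence functions we also remove the signal condition and allow $\log p=o(n^{1/12})$, so the earlier theorem is a special case. Finally, we show that the learner need not converge at rate $n^{-1/4}$ if the total importance it gives to null covariates is small relative to the number of discoveries. The main tool is a relative anti-concentration inequality for balanced random splits.
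\end{abstract}

\section{Introduction}\label{sec:intro}

Flexible learners predict well, but a fitted model does not by itself tell a scientist which covariates matter. A reported list of covariates should therefore come with an error guarantee. The guarantee is most useful when it does not presuppose that there is much to find.

Let $Y$ be a response and $X=(X_1,\ldots,X_p)^\T$ a vector of covariates, and let $\cH_0\subseteq[p]=\{1,\ldots,p\}$ index the unimportant ones. For a selected set $\cA$, the false discovery proportion is $\FDP=|\cA\cap\cH_0|/(1\vee|\cA|)$. The aim is to keep the false discovery rate $\FDR=E(\FDP)$ below a level $\alpha\in(0,1)$ \cite{BH}.

Many methods estimate the number of false discoveries from the negative tail of a collection of signed statistics. Knockoff filters \cite{BC,CFJL} do so with finite-sample validity, given a Gaussian linear model or the distribution of $X$. Semi-knockoffs \cite{RTN} replace that distribution by two conditional expectations for each covariate, and their finite-sample result takes these as known. Data-splitting methods \cite{Dai,Du,GLL} use marginal symmetry and weak dependence. Their guarantees are asymptotic and involve conditions that keep the threshold out of the extreme tail. Marginal symmetry alone is not enough: Zhang \cite{Zhang} shows that the threshold rule can fail badly even for pairwise uncorrelated statistics.

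Building on algorithm-agnostic variable importance \cite{Lei,Will}, Wen et al.\ \cite{WRZ} proposed MAS. It measures the loss in predictiveness when a covariate is replaced by an ``agent'', and it splits the evaluation sample afresh for each covariate. It needs neither the distribution of $X$ nor a regression for each covariate. Theorem~1 of \cite{WRZ}, which to our knowledge is the only FDR guarantee for MAS, states that $\FDP\le\alpha+o_p(1)$. That theorem has three limitations. First, the number of strong signals must diverge, which excludes few signals, weak signals and the global null. Second, $p$ must be polynomial in $n$, the influence functions must have an envelope with more than four moments, and the weights must converge uniformly. Third, its expansion of the statistics is verified for learners with error $o_p\{(n\log p)^{-1/4}\}$.

\subsection{Our main ideas and contributions}

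Wen et al.\ use resplitting to make the null statistics nearly uncorrelated. We condition on the whole data set instead. The statistics are then exactly independent, and each null statistic is bounded by a shift of an exactly symmetric variable. It remains to measure how much a shift changes a tail probability. This leads to the following results.

\begin{itemize}
\item[1.] \emph{FDR control without signals.} Theorem~\ref{thm:main} contains \cite[Theorem~1]{WRZ} and removes its signal condition. When the nulls share an influence function, it also removes the moment and weight conditions and extends $p=O(n^r)$ to $\log p=o(n)$.
\item[2.] \emph{A finite-sample bound.} Theorem~\ref{thm:finite} bounds the FDR and the FDP for all $n$ and $p$, with explicit constants. It uses no normal approximation.
\item[3.] \emph{Slow learners.} Theorem~\ref{thm:slow} replaces convergence of the learner by a bound on the total importance that it gives to null covariates. For the lasso, this permits sparsity $o(n/\log p)$.
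\item[4.] \emph{Sharpness.} The FDR can be arbitrarily close to one if $\log p$ is any positive multiple of $n$, or if the remainder in the expansion is any positive multiple of $(\log p)^{-1/2}$ (Proposition~\ref{prop:sharp}).
\end{itemize}

Several ingredients are borrowed. The leave-one-out analysis of the threshold is due to Barber et al.\ \cite{BCS}, and Li and Zhang \cite{LZ} use it under a comparison of tails, as we do. Our anti-concentration inequality is a relative version of the Kolmogorov--Rogozin inequality \cite{Rog}, and its proof starts from the level-1 inequality \cite{Tal}. Its closest relatives are the local tail and influence bounds for independent signs in \cite{DL,KK}.

Section~\ref{sec:mas} recalls the procedure and Section~\ref{sec:theory} states the results. Proofs are in the appendices.

\section{Model-Agnostic Selection with Agent-X Importance}\label{sec:mas}

\subsection{The procedure}

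Let $Z_1,\ldots,Z_n$ be independent copies of $Z=(Y,X)$. The law of $Z$ and the dimension $p\ge2$ may depend on $n$. Let $Z^j$ be $Z$ with its $j$th covariate replaced by an agent, such as a constant; any randomness in the agents is regarded as part of $Z$. Given a predictiveness measure $V(f,P)$ and a minimizer $f^*$ of $V(\cdot,P_Z)$, put
\[
\psi_j=V(f^*,P_{Z^j})-V(f^*,P_Z),\qquad \cH_0=\{j:\psi_j=0\},\qquad p_0=|\cH_0|.
\]

Write $n=2Km$ with $K$ fixed, and partition $[n]$ into fixed folds $I_1,\ldots,I_K$ of size $2m$. The function $\hat f_k$ is fitted outside $I_k$. Let $\cG$ be the $\sigma$-field generated by the data and the fitted functions. The resplits are vectors $s_1,\ldots,s_p$, independent of each other and of $\cG$, and uniform on
\[
\Omega=\Big\{s\in\{-1,1\}^n:\ \sum_{i\in I_k}s_i=0\text{ for all }k\Big\}.
\]
With $I_{jk}^\pm=\{i\in I_k:s_{ji}=\pm1\}$, and with $P_{Z,I}$ denoting an empirical distribution over $I$, the statistics are
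\begin{equation}\label{eq:stat}
\hat\psi_j=\frac1K\sum_{k=1}^K\big\{V(\hat f_k,P_{Z^j,I_{jk}^+})-V(\hat f_k,P_{Z,I_{jk}^-})\big\},\qquad W_j=\hat\beta_j\hat\psi_j.
\end{equation}
The weights $\hat\beta_j\ge0$ may be any $\cG$-measurable variables. The \emph{default weights} of \cite{WRZ} are $\hat\beta_j=K^{-1}\sum_kV(\hat f_k,P_{Z^j,I_k})$. For an offset $\kappa\in\{0,1\}$, MAS selects
\begin{equation}\label{eq:L}
\cA=\{j:W_j>L\},\qquad L=\min\big\{t\ge0:\ \kappa+\#\{j:W_j<-t\}\le\alpha\,\#\{j:W_j>t\}\big\},
\end{equation}
where $\min\emptyset=\infty$. We call $t$ \emph{admissible} if it satisfies the inequality in \eqref{eq:L}. This is the rule of \cite{BC} with its usual treatment of ties and zeros. Wen et al.\ state their theorem for $\kappa=0$ and run their experiments with $\kappa=1$.

\subsection{Resplitting given the data}

Given $\cG$, the statistic $W_j$ depends only on $s_j$. Hence $W_1,\ldots,W_p$ are conditionally independent, whatever the dependence among the covariates.

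More can be said when $V(f,P)=E_P\{\ell(f,Z)\}$ for a loss $\ell$, as in all three examples of \cite{WRZ}. For $i\in I_k$ let $\ell_i=\ell(\hat f_k,Z_i)$ and $d_{ji}=\ell(\hat f_k,Z_i^j)-\ell_i$. Then
\begin{equation}\label{eq:exact}
n\hat\psi_j=\sum_{i=1}^nd_{ji}+\sum_{i=1}^ns_{ji}(2\ell_i+d_{ji}).
\end{equation}
Given $\cG$, the first sum is a constant and the second is symmetric about zero.

\section{Theoretical Results}\label{sec:theory}

Throughout, $Z'$ is an independent copy of $Z$, limits are taken as $n\to\infty$, and $c,C$ denote positive constants that do not depend on $n$.

\subsection{FDR control}

\begin{assumption}[Null expansion]\label{as:exp}
There are functions $\nu_0$ and $\nu_j$ such that, for $j\in\cH_0$,
\[
\sqrt n\,\hat\psi_j=\frac1{\sqrt n}\sum_{i=1}^n\big\{(\nu_j-\nu_0)(Z_i)+s_{ji}(\nu_j+\nu_0)(Z_i)\big\}+R_{n,j},
\]
where $\max_{j\in\cH_0}|R_{n,j}|=o_p\{(\log p)^{-1/2}\}$.
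\end{assumption}

This is Assumption~1(b) of \cite{WRZ}, restricted to the nulls. We combine it with \emph{either} of the next two assumptions.

\begin{assumption}[Common influence function]\label{as:common}
We have $\nu_j=\nu_0$ for $j\in\cH_0$, $E[1\wedge\{\nu_0(Z)-\nu_0(Z')\}^2]\ge c_0$ for a constant $c_0>0$, and $\log p=o(n)$.
\end{assumption}

For a loss-based $V$, the identity $\nu_j=\nu_0$ holds whenever $f^*$ does not depend on the null covariates. It is the degeneracy that motivates sample splitting in \cite{Will,WRZ}. The second condition only keeps $\nu_0(Z)$ from being nearly constant. By the Paley--Zygmund inequality, it follows from the moment condition of \cite{WRZ}.

\begin{assumption}[General influence functions]\label{as:general}
The following hold, with $j$ and $l$ ranging over $\cH_0$.
(a) The variables $\nu_0(Z)$ and $\nu_j(Z)$ are centered, and $\sigma_j^2=E\{\nu_0^2(Z)+\nu_j^2(Z)\}/2\in[c,C]$. The envelope $H=|\nu_0|\vee\max_j|\nu_j|$ satisfies $E\{H^\theta(Z)\}\le C$ for some fixed $\theta>4$.
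(b) $\max_{j\ne l}|\cov\{(\nu_j-\nu_0)(Z),(\nu_l-\nu_0)(Z)\}|=o\{(\log p_0)^{-2}\}$.
(c) $\max_j|\hat\beta_j-\beta_j|=o_p(1/\log p)$ for constants $\beta_j\in[c,C]$.
(d) $p_0\to\infty$ and $\log p=o(n^{1/12})$.
\end{assumption}

Each part is implied by the hypotheses of \cite[Theorem~1]{WRZ}. None of our assumptions concerns the non-null statistics.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:exp} holds, together with Assumption~\ref{as:common} or Assumption~\ref{as:general}.
\begin{itemize}
\item[(a)] If $\kappa=1$, then $\limsup\FDR\le\alpha$.
\item[(b)] For either offset and every sequence $r_n\to\infty$, we have $(\FDP-\alpha)_+\1(|\cA|\ge r_n)=o_p(1)$.
\end{itemize}
\end{theorem}

Under the hypotheses of \cite[Theorem~1]{WRZ}, with probability tending to one, $|\cA|$ is at least the number of strong signals (Appendix~\ref{app:general}). Part~(b) therefore recovers that theorem. Part~(a) covers every signal configuration. Its offset is needed even for independent, continuous and symmetric statistics, since under the global null the rule with $\kappa=0$ then rejects with probability at least $1/2$.

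\begin{remark}
Under Assumption~\ref{as:common}, only the positive part of the remainder matters. For $\kappa=1$ and every $a\ge n^{-1/2}$, the proof gives
\begin{equation}\label{eq:rate}
\FDR\le\alpha+C\Big\{a\sqrt{\log p}+\P\Big(\max_{j\in\cH_0}R_{n,j}>a\Big)\Big\},
\end{equation}
where $C$ depends only on $c_0$.
\end{remark}

\subsection{Finite-sample analysis of the resplitting strategy}

For $u\in\bR^n$ and $h>0$, define
\[
M(u,h)=\frac1m\sum_{k=1}^K\ \sum_{i,i'\in I_k,\ i<i'}\Big\{1\wedge\frac{(u_i-u_{i'})^2}{h^2}\Big\},\qquad \delta(u,h)=1\wedge M(u,h)^{-1/2},
\]
and set $\delta(u,0)=0$. The number $\delta(u,h)$ compares a shift $h$ with the spread of $u^\T s$. Clearly
\begin{equation}\label{eq:scale}
\delta(u,h)\le(1\vee h)\,M(u,1)^{-1/2}.
\end{equation}
Let $\phi(q)=q\sqrt{\log(e/q)}$, which increases from $\phi(0)=0$ to $\phi(1)=1$.

\begin{lemma}[Relative anti-concentration]\label{lem:anti}
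Let $s$ be uniform on $\Omega$ and $S=u^\T s$. For all $u\in\bR^n$, $h\ge0$ and $x\in\bR$,
\[
\P(x-h<S\le x+h)\le172\,\delta(u,h)\,\phi\{\P(S>x-h)\}.
\]
\end{lemma}

A bound of Kolmogorov--Rogozin type would lack the last factor. With it, the lemma controls the relative change of a tail probability as small as $1/p$, for arbitrary coefficients $u$.

For each $j\in\cH_0$, choose any $\cG$-measurable $u_j\in\bR^n$ and $h_j\ge0$. Put
\[
\delta_j=\delta(u_j,h_j),\qquad \pi_j=\P(n\hat\psi_j>u_j^\T s_j+h_j\mid\cG),
\]
and, for $1\le r\le p$,
\[
\Delta_r=\inf_{\eta\ge0}\Big[\eta\sqrt{\log(ep/r)}+\frac1r\sum_{j\in\cH_0}\{\delta_j\1(\delta_j>\eta)+\pi_j\}\Big].
\]
For a loss-based $V$, identity \eqref{eq:exact} shows that $\pi_j=0$ for the choice
\begin{equation}\label{eq:choice}
u_{ji}=2\ell_i+d_{ji},\qquad h_j=\Big(\sum_id_{ji}\Big)_+.
\end{equation}

\begin{theorem}\label{thm:finite}
For every distribution, predictiveness measure, learner and choice of weights, the following hold almost surely.
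\begin{itemize}
\item[(a)] If $\kappa=1$, then $E(\FDP\mid\cG)\le\alpha+344\Delta_1$.
\item[(b)] For either offset and $1\le r\le p$,
\[
E\{(\FDP-\alpha)_+\1(|\cA|\ge r)\mid\cG\}\le344\Delta_r+160r^{-1/2}.
\]
\end{itemize}
\end{theorem}

Nulls with small $\delta_j$ are paid for once, however many there are. The remaining nulls are paid for individually, and in part~(b) their cost is divided by $r$. The constants are not optimized.

\begin{remark}
The robustness bounds of \cite{BCS,Zhang} use the odds of the sign of $W_j$ given its magnitude. Conditionally on $\cG$, the statistic \eqref{eq:exact} has finite support, and after a generic shift its magnitude determines its sign. The odds are then zero or infinite, which is why we compare tails.
\end{remark}

\subsection{Slowly converging learners}

Theorem~\ref{thm:finite} does not use Assumption~\ref{as:exp}, so it also applies when $\hat f_k$ is far from $f^*$. Let $V$ be loss-based. For a new observation $Z$, let $a_{jk}$ and $w_{jk}$ be the mean and variance of $\ell(\hat f_k,Z^j)-\ell(\hat f_k,Z)$ given $\hat f_k$. We measure the importance given to the null covariates by
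\[
B_n=\sum_{k=1}^K\sum_{j\in\cH_0}\{(a_{jk})_++w_{jk}\}.
\]

\begin{theorem}\label{thm:slow}
Suppose that $\log p=o(n)$ and that, with probability tending to one,
$E[1\wedge\{\ell(\hat f_1,Z)-\ell(\hat f_1,Z')\}^2\mid\hat f_1]\ge c_0$ for a constant $c_0>0$.
\begin{itemize}
\item[(a)] If $B_n=o_p(n^{-1/2})$ and $\kappa=1$, then $\limsup\FDR\le\alpha$.
\item[(b)] If $B_n=o_p(r_nn^{-1/2})$ with $r_n\to\infty$, then $(\FDP-\alpha)_+\1(|\cA|\ge r_n)=o_p(1)$ for either offset.
\end{itemize}
\end{theorem}

Thus a longer list of discoveries tolerates a proportionally larger error. In the next example the length of the list can be verified as well.

\begin{corollary}\label{cor:linear}
Let $Y=X^\T b+\varepsilon$, where $X\sim N(0,\Sigma)$ and $\varepsilon\sim N(0,1)$ are independent, $\Sigma_{jj}=1$, $\|\Sigma\|_{\mathrm{op}}\le C$ and $\|b\|_\infty\le C$. Use squared loss, a fixed constant agent, the default weights and fits $\hat f_k(x)=x^\T\hat b_k$. Suppose that $\log p=o(n)$, and that $b_j^2\sqrt{n/\log p}\to\infty$ uniformly over a set of $r_n\to\infty$ indices. If $\max_k\|\hat b_k-b\|_2^2$ is $o_p(r_n/\sqrt n)$ and is at most $C$ with probability tending to one, then $\FDP\le\alpha+o_p(1)$ for either offset.
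\end{corollary}

Suppose also that the eigenvalues of $\Sigma$ are bounded below and that $b$ has $p_1\asymp r_n$ nonzero entries. When $p_1\log p=o(n)$, the suitably tuned lasso has squared error $O_p(p_1\log p/n)$ \cite{BRT,RWY}. For $\log p=o(\sqrt n)$, the corollary therefore covers the whole range $p_1=o(n/\log p)$. The same error bound meets the rate condition (C1$'$) of \cite{WRZ} only for $p_1=o\{\sqrt n/(\log p)^{3/2}\}$. When $r_n/\sqrt n\to\infty$, the corollary does not even require $\hat b_k$ to be consistent.

\subsection{Sharpness of the conditions}

\begin{proposition}\label{prop:sharp}
Fix $a>0$ and $\alpha,\epsilon\in(0,1)$. Use squared loss, the default weights and $\kappa=1$. In each case below there are distributions and learners for which all covariates are null, $\nu_j=\nu_0$ is a fixed bounded function of $Y$ with a fixed non-degenerate law, and $\liminf\FDR\ge1-\epsilon$.
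\begin{itemize}
\item[(a)] $p=\lceil e^{an}\rceil$, and $\max_j|R_{n,j}|$ is bounded by any prescribed positive sequence.
\item[(b)] $p=n$, and $\max_j|R_{n,j}|=\{a+o_p(1)\}(\log p)^{-1/2}$.
\end{itemize}
\end{proposition}

Hence, in Theorem~\ref{thm:main}(a), neither the $o(n)$ in Assumption~\ref{as:common} nor the $o_p$ in Assumption~\ref{as:exp} can be replaced by a bound of the same order, however small its constant.

\section{Concluding Remarks}

Conditioning on the data turns MAS into a threshold rule for independent statistics. Its validity then depends on how the null shifts compare with the resplitting noise, and not on the presence of signals. The bounds involve the unknown set $\cH_0$, so they are not observable certificates. Some condition on the learner is to be expected, in view of the hardness of conditional independence testing \cite{SP}.

Two questions remain. We do not claim that the exponent $1/12$ in Assumption~\ref{as:general} is optimal. Also, the condition on $B_n$ in Theorem~\ref{thm:slow} is only shown to be sufficient, and the exact trade-off between learner error and the number of discoveries is open.

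\appendix

\section{Relative Anti-Concentration}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
Since $q\le\phi(q)$, we may assume that $h>0$ and $M=M(u,h)>1$. Let $B=\{x-h<S\le x+h\}$. Let $g$ equal $0$ on $(-\infty,x-3h]$, equal $1$ on $[x+3h,\infty)$, and be linear in between. Put $\mu=E\{g(S)\}$ and $\gamma_i=E\{s_ig(S)\}$. If $\mu=0$ then $\P(B)=0$, so assume $\mu>0$.

\Step{1}{Level-1 inequality}
We can generate $s$ by pairing the indices of each fold uniformly at random and giving the members of each pair opposite signs, independently across pairs. Hence, for $v\in\bR^n$,
\begin{equation}\label{eq:subg}
E\exp(v^\T s)\le E\prod_{\text{pairs }\{i,i'\}}\exp\{(v_i-v_{i'})^2/2\}\le\exp(\|v\|_2^2).
\end{equation}
Jensen's inequality under the probability density $g(S)/\mu$ gives $v^\T\gamma/\mu\le\|v\|_2^2+\log(1/\mu)$. Taking $v=\gamma/(2\mu)$ yields $\|\gamma\|_2\le2\phi(\mu)$.

\Step{2}{Transpositions}
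Let $\rho_{ii'}=1\wedge(|u_i-u_{i'}|/h)$. For $i,i'$ in the same fold, let $S'$ be the value of $S$ after exchanging $s_i$ and $s_{i'}$. The exchange preserves the law of $s$, so
\[
\gamma_i-\gamma_{i'}=\tfrac12E[(s_i-s_{i'})\{g(S)-g(S')\}].
\]
The integrand has constant sign, because $g$ is nondecreasing and $S-S'=(s_i-s_{i'})(u_i-u_{i'})$. On $B\cap\{s_i\ne s_{i'}\}$ we have $|g(S)-g(S')|\ge\rho_{ii'}/3$. Therefore
\begin{equation}\label{eq:transp}
|\gamma_i-\gamma_{i'}|\ge\rho_{ii'}\,\P(B,\ s_i\ne s_{i'})/3.
\end{equation}

Fix $s\in\Omega$ and a fold. For $i,i'$ of the same sign, average the inequality $\rho_{ii'}^2\le2\rho_{il}^2+2\rho_{i'l}^2$ over the $m$ indices $l$ of the opposite sign. It follows that the sum of $\rho^2$ over pairs within either half is at most twice the sum over pairs across the halves. So, with sums over pairs $i<i'$ in a common fold, every $s\in\Omega$ satisfies
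\[
\sum\rho_{ii'}^2\1(s_i\ne s_{i'})\ge\tfrac15\sum\rho_{ii'}^2=mM/5.
\]
Multiply \eqref{eq:transp} by $\rho_{ii'}$, sum, and apply the Cauchy--Schwarz inequality:
\[
mM\,\P(B)/15\le\sum\rho_{ii'}|\gamma_i-\gamma_{i'}|\le\sqrt{mM}\sqrt{2m}\,\|\gamma\|_2.
\]
With $\tau=43/\sqrt M$, Step~1 now gives, for every $x$,
\begin{equation}\label{eq:wide}
\P(x-h<S\le x+h)\le\tau\,\phi\{\P(S>x-3h)\}.
\end{equation}

\Step{3}{Iteration}
Let $q_k=\P(S>x+h-2kh)$ for $k\ge0$. By \eqref{eq:wide}, $q_{k+1}-q_k\le\tau\phi(q_{k+2})$. We must show that $q_1-q_0\le4\tau\phi(q_1)$. This is immediate if $q_1=0$ or $\tau\sqrt{\log(e/q_1)}>1/4$. Otherwise $q_{k+1}-q_k\le q_{k+2}/4$ for all $k\ge0$, so $q_{k+2}\le2q_{k+1}$ implies $q_{k+1}\le2q_k$. Since $q_k=1$ for large $k$, downward induction gives $q_2\le2q_1$. Thus $q_1-q_0\le\tau\phi(q_2)\le2\tau\phi(q_1)$.
\end{proof}

\section{The Threshold Rule for Independent Statistics}

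In this appendix $W_1,\ldots,W_p$ are arbitrary independent variables. Write
\[
F_j^\pm(t)=\P(\pm W_j>t),\qquad N^\pm(t)=\sum_{j\in\cH_0}\1(\pm W_j>t),\qquad\Lambda^\pm(t)=\sum_{j\in\cH_0}F_j^\pm(t).
\]
We use the following condition, in which $\epsilon\in[0,1]$ and $b_j\ge0$:
\begin{equation}\label{eq:dom}
(1-\epsilon)F_j^+(t)\le F_j^-(t)+b_j\qquad(t\ge0,\ j\in\cH_0).
\end{equation}
Sums over $j$ below run over $\cH_0$. The first lemma adapts the argument of \cite{BCS,LZ}.

\begin{lemma}\label{lem:loo}
Let $\kappa=1$, and restrict the minimum in \eqref{eq:L} to $t\ge t_1$ for a fixed $t_1\ge0$.
\begin{itemize}
\item[(a)] Under \eqref{eq:dom}, $\FDR\le\alpha+\epsilon+\sum_jb_j$.
\item[(b)] In general, $\FDR\le\alpha+\sup_{t\ge t_1}|\Lambda^+(t)-\Lambda^-(t)|+2\sum_jq_j^2$, where $q_j=\P(|W_j|>t_1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $L_j$ be the threshold obtained when $W_j$ is replaced by $+\infty$, and let $A_j=1+\#\{l\ne j:W_l>L_j\}$. Both are independent of $W_j$. The replacement does not change the counts at any $t<W_j$. Hence $j\in\cA$ if and only if $W_j>L_j$, and in that case $|\cA|=A_j$. So
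\begin{equation}\label{eq:loo1}
\FDR=\sum_jE\{F_j^+(L_j)/A_j\}.
\end{equation}
Let $J=\{j\in\cH_0:W_j<-L_j\}$. If $J$ is nonempty, choose $l\in J$ with the smallest $L_l$. For $j\in J$, both $W_j$ and $W_l$ lie below $-L_l$, so replacing either one by $+\infty$ gives the same counts at $L_l$. Thus $L_j=L_l$ and $A_j=A_l$. Admissibility of $L_l$ gives $|J|\le\alpha A_l$. Consequently
\begin{equation}\label{eq:loo2}
\sum_jE\{F_j^-(L_j)/A_j\}=E\sum_{j\in J}1/A_j\le\alpha.
\end{equation}
Under \eqref{eq:dom}, we obtain $(1-\epsilon)\FDR\le\alpha+\sum_jb_j$, which proves (a).

For (b), let $L_*$ be the threshold obtained by appending one extra statistic equal to $+\infty$, and let $A_*=1+\#\{l\in[p]:W_l>L_*\}$. If $|W_j|\le t_1$, then $(L_j,A_j)=(L_*,A_*)$. Also $|F_j^+-F_j^-|\le q_j$ on $[t_1,\infty]$. Replacing $(L_j,A_j)$ by $(L_*,A_*)$ therefore changes $E\{(F_j^+-F_j^-)(L_j)/A_j\}$ by at most $2q_j^2$. Now subtract \eqref{eq:loo2} from \eqref{eq:loo1}.
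\end{proof}

\begin{lemma}\label{lem:fdp}
Under \eqref{eq:dom}, for either offset and every $r\ge1$,
\[
E\{(\FDP-\alpha)_+\1(|\cA|\ge r)\}\le\epsilon+r^{-1}\sum_jb_j+160r^{-1/2}.
\]
\end{lemma}

\begin{proof}
For $x>0$, symmetrization with independent random signs $\xi_j$ gives
\[
E\sup_{t:\Lambda^+(t)\le x}|N^+(t)-\Lambda^+(t)|\le2E\sup_{t:\Lambda^+(t)\le x}\Big|\sum_j\xi_j\1(W_j>t)\Big|\le4\sqrt x.
\]
The last step is Doob's inequality: given the $W_j$, the sums are values of a simple random walk whose length has expectation at most $x$. The same bound holds for $N^-$.

Let $Q^\pm=\sup_{t\ge0}|N^\pm(t)-\Lambda^\pm(t)|/\{r+\Lambda^\pm(t)\}$ and $Q=Q^++Q^-$. Splitting according to $2^kr\le r+\Lambda^\pm(t)<2^{k+1}r$ gives
\[
E(Q)\le2\sum_{k\ge0}\frac{4\sqrt{2^{k+1}r}}{2^kr}\le40r^{-1/2}.
\]
Suppose that $|\cA|\ge r$ and $Q\le1/2$. Since $N^+(L)\le|\cA|$ and $N^-(L)\le\alpha|\cA|$, we have $r+\Lambda^\pm(L)\le2\{r+N^\pm(L)\}\le4|\cA|$. Summing \eqref{eq:dom} over $j$ then gives
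\[
(1-\epsilon)N^+(L)\le N^-(L)+\sum_jb_j+4Q|\cA|.
\]
Hence $\FDP\le\alpha+\epsilon+r^{-1}\sum_jb_j+4Q$. This inequality is trivial when $Q>1/2$. Taking expectations completes the proof.
\end{proof}

\section{Proofs}

We abbreviate ``with probability tending to one'' to w.h.p.

\subsection{Proof of Theorem~\ref{thm:finite}}

Condition on $\cG$, so that the $W_j$ are independent. Fix $\eta\ge0$ and put $\epsilon=172\eta\sqrt{\log(ep/r)}$. We may assume $\epsilon\le1$, since otherwise the bounds for this $\eta$ are trivial.

Let $j\in\cH_0$ with $\hat\beta_j>0$, and let $t\ge0$. Put $x=nt/\hat\beta_j$, $S=u_j^\T s_j$ and $q=\P(S>x-h_j)$. By the definition of $\pi_j$ and the symmetry of $S$,
\[
F_j^+(t)\le q+\pi_j,\qquad F_j^-(t)\ge\P(S>x+h_j)-\pi_j\ge q-172\delta_j\phi(q)-\pi_j,
\]
where the last step is Lemma~\ref{lem:anti}. Considering $q\ge r/p$ and $q<r/p$ separately shows that $\phi(q)\le(q+r/p)\sqrt{\log(ep/r)}$. We use this bound when $\delta_j\le\eta$, and $\phi(q)\le1$ otherwise. Then \eqref{eq:dom} holds with
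\[
b_j=\epsilon r/p+172\delta_j\1(\delta_j>\eta)+2\pi_j.
\]
It also holds when $\hat\beta_j=0$, because both tails then vanish. Moreover,
\[
\epsilon+\frac1r\sum_{j\in\cH_0}b_j\le344\Big[\eta\sqrt{\log(ep/r)}+\frac1r\sum_{j\in\cH_0}\{\delta_j\1(\delta_j>\eta)+\pi_j\}\Big].
\]
Apply Lemma~\ref{lem:loo}(a) with $t_1=0$ and $r=1$ for part~(a), and Lemma~\ref{lem:fdp} for part~(b). Then take the infimum over $\eta$.\qed

\subsection{Proof of Theorem~\ref{thm:main} under Assumption~\ref{as:common}}

Fix $a\ge n^{-1/2}$. Take $u_j=u=(2\nu_0(Z_i))_{i\le n}$ and $h_j=a\sqrt n$, so that $\pi_j=\P(R_{n,j}>a\mid\cG)$. The remainders are independent given $\cG$. Hence
\[
\P\Big(\max_{j\in\cH_0}R_{n,j}>a\Bigm|\cG\Big)\ge1-\exp\Big(-\sum_{j\in\cH_0}\pi_j\Big)\ge\frac12\Big(1\wedge\sum_{j\in\cH_0}\pi_j\Big).
\]
Next, $M(u,1)/\{K(2m-1)\}$ is an average of $K$ independent U-statistics with kernel in $[0,1]$ and mean at least $c_0$. Its variance is at most $2/n$. So $M(u,1)\ge c_0n/4$ outside an event of probability $C/n$, and then $\delta_j\le2a/\sqrt{c_0}$ by \eqref{eq:scale}. Choosing $\eta=2a/\sqrt{c_0}$ gives
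\[
E(1\wedge\Delta_1)\le C\Big\{a\sqrt{\log p}+\P\Big(\max_{j\in\cH_0}R_{n,j}>a\Big)\Big\}.
\]
With Theorem~\ref{thm:finite}(a), this proves \eqref{eq:rate}. By Assumption~\ref{as:exp} and $\log p=o(n)$, some sequence $a\ge n^{-1/2}$ makes the right side tend to zero. Both parts of the theorem now follow from Theorem~\ref{thm:finite}, since $\Delta_r\le\Delta_1$.\qed

\subsection{Proof of Theorem~\ref{thm:main} under Assumption~\ref{as:general}}\label{app:general}

Here the conditional shifts are not small, and the two tails balance only after summing over the nulls. Steps~1--3 treat thresholds exceeded by many nulls. They follow the plan of \cite{WRZ}, including its coupling with independent signs. Steps~4--6 treat the extreme tail, which the signal condition of \cite{WRZ} excludes. Put $\lambda=\log p_0$, $v_j=\nu_j-\nu_0$ and $u_j=\nu_j+\nu_0$. The indices $j,l$ range over $\cH_0$.

\Step{1}{Reduction to bounded sums}
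Replace each $\nu_j$, and $\nu_0$, by the centered version of its product with $\1(H\le n^{1/4})$. We have $n\,\P(H>n^{1/4})\to0$, and $E\{H^k\1(H>n^{1/4})\}\le Cn^{(k-4)/4}$ for $k=1,2$. So the leading terms in Assumption~\ref{as:exp} change uniformly by $O(n^{-1/4})$ w.h.p., and second moments change by $O(n^{-1/2})$. The assumptions are preserved, and now $H\le Cn^{1/4}$.

For each $j$ and each fold, draw an independent $\mathrm{Bin}(2m,1/2)$ number. Flip as few signs of $s_j$ as possible, chosen uniformly, so that this is the number of positive signs in the fold. The resulting signs $\xi_{ji}$ are independent and uniform, and are independent of $\cG$. By Hoeffding's inequality, w.h.p.\ at most $C\sqrt{n\lambda}$ signs are flipped for each $j$. Bernstein's inequality, applied given the signs, then yields
\[
\max_j\Big|n^{-1/2}\sum_i(s_{ji}-\xi_{ji})u_j(Z_i)\Big|=O_p(n^{-1/4}\lambda)=o_p(\lambda^{-1/2}).
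\]
Define
\[
D_j=\frac{\beta_j}{\sqrt n}\sum_iv_j(Z_i),\qquad S_j=\frac{\beta_j}{\sqrt n}\sum_i\xi_{ji}u_j(Z_i),\qquad U_j=D_j+S_j.
\]
Bernstein's inequality gives $\max_j|U_j|=O_p(\sqrt\lambda)$. Using Assumptions~\ref{as:exp} and~\ref{as:general}(c), we find constants $a_n=o(\lambda^{-1/2})$ such that $\max_j|\sqrt nW_j-U_j|\le a_n$ w.h.p.

Multiply all statistics by $\sqrt n$, and project each null statistic onto $[U_j-a_n,U_j+a_n]$. This leaves $\cA$ unchanged w.h.p.\ and preserves independence given $\cG$. We may therefore assume that $|W_j-U_j|\le a_n$ always.

\Step{2}{Tail approximation}
The variance of $U_j$ is $\omega_j^2=4\beta_j^2\sigma_j^2\in[c,C]$. For $j\ne l$, $\cov(U_j,U_l)=\beta_j\beta_l\cov(v_j,v_l)=o(\lambda^{-2})$. Apply Lemma~\ref{lem:zaitsev} with $\tau=Cn^{-1/4}$ and $\epsilon=\lambda^{-2}$. Since $\lambda^3=o(n^{1/4})$, the additive error is smaller than every fixed power of $1/p_0$.

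The standard normal tail $\bar\Phi$ satisfies $|(\log\bar\Phi)'(z)|\le1+|z|$. The standard bivariate normal density with correlation $\varrho$ is at most
\[
\{2\pi(1-\varrho^2)^{1/2}\}^{-1}\exp[-(z_1^2+z_2^2)/\{2(1+|\varrho|)\}].
\]
Consequently, for each fixed $C$, uniformly over $j\ne l$ and $-1\le t\le C\sqrt\lambda$,
\begin{equation}\label{eq:md}
\begin{split}
\P(\pm U_j>t)&=\{1+o(\lambda^{-1})\}\bar\Phi(t/\omega_j),\\
\P(\pm U_j>t,\ \pm U_l>t)&\le\{1+o(\lambda^{-1})\}\bar\Phi(t/\omega_j)\bar\Phi(t/\omega_l),
\end{split}
\end{equation}
with matching signs. For $t\ge0$ the same relations hold for the $W_j$, with $o(1)$ in place of $o(\lambda^{-1})$.

Let $\Gamma(t)=\sum_j\bar\Phi(t/\omega_j)$ and $t(x)=\Gamma^{-1}(x)$. For each fixed $x>0$ and all large $n$,
\begin{equation}\label{eq:Gamma}
c\sqrt\lambda\le t(x)\le C\sqrt\lambda,\qquad|(\log\Gamma)'(t)|\le C(1+|t|),
\end{equation}
with constants that do not depend on $x$.

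\Step{3}{Thresholds exceeded by many nulls}
Fix a large $x$ and put $\epsilon=x^{-1/4}$. Let $N_U^\pm(t)=\sum_j\1(\pm U_j>t)$. By \eqref{eq:md},
\[
E\{N_U^\pm(t)/\Gamma(t)-1\}^2\le2/\Gamma(t)+o(\lambda^{-1}).
\]
Apply Chebyshev's inequality at $t=-1$ and at the $O(\lambda/\epsilon)$ points of $[-1,t(x/2)]$ where $\Gamma$ equals $(x/2)(1+\epsilon)^k$ for an integer $k\ge0$. By monotonicity, $|N_U^\pm/\Gamma-1|\le3\epsilon$ throughout this interval, except with probability $C/(\epsilon^3x)+o(1)$.

By \eqref{eq:Gamma}, $\Gamma(t\pm a_n)/\Gamma(t)\to1$ uniformly on $[0,t(x)]$. So, on the same event, the null counts of the $W_j$ satisfy $N^+(t)\le(1+C\epsilon)N^-(t)$ on $[0,t(x)]$. Since $N^-(L)\le\alpha|\cA|$,
\begin{equation}\label{eq:bulk}
\limsup_nE[(\FDP-\alpha)_+\1\{L\le t(x)\}]\le Cx^{-1/4}.
\end{equation}
If $L>t(x)$ and $|\cA|\ge r_n$, then $\FDP\le N^+\{t(x)\}/r_n$, whose mean tends to zero. Letting $x\to\infty$ proves part~(b).

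\Step{4}{Decay of the conditional tails}
Fix $x>y\ge1$, and put $t_0=t(x)<t_1=t(y)$. Write $F_j^\pm(t)=\P(\pm W_j>t\mid\cG)$. We claim that, w.h.p.,
\begin{equation}\label{eq:decay}
F_j^\pm(t_1)\le\zeta F_j^\pm(t_0)\quad\text{for all }j,\qquad\text{where }\zeta=C/\log^2(x/y)
\end{equation}
and $C$ does not depend on $x$ or $y$.

In $L^2(P_Z)$ we have $\|u_j\|^2+\|v_j\|^2=4\sigma_j^2$ and $v_j-v_l=u_j-u_l$. For $j\ne l$, Assumption~\ref{as:general}(b) gives $\|v_j\|^2+\|v_l\|^2\le2\|u_j\|^2+2\|u_l\|^2+o(1)$, that is,
\[
4(\sigma_j^2+\sigma_l^2)\le3(\|u_j\|^2+\|u_l\|^2)+o(1).
\]
So for large $n$, all but at most one $j$ satisfy $\|u_j\|^2\ge\sigma_j^2$, and hence $\var(D_j)\le3\omega_j^2/4$. For these $j$, Lemma~\ref{lem:zaitsev} gives
\[
\P(|D_j|>0.9t_0)\le2\bar\Phi(1.03\,t_0/\omega_j)+p_0^{-2}.
\]
These bounds sum to $o(1)$, because $\Gamma(t_0)=x$ and $t_0\to\infty$. The exceptional $D_j$, if any, is $O_p(1)$. Thus $\max_j|D_j|\le0.9t_0$ w.h.p. Also $\max_j\var(S_j\mid\cG)\le Cn^{-1}\sum_iH^2(Z_i)\le C$ w.h.p.

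On these events, apply Lemma~\ref{lem:DL} to $\pm S_j$ given $\cG$, with $a=t_0+a_n\mp D_j$ and $b=t_1-a_n\mp D_j$. By \eqref{eq:Gamma}, $a\ge c\sqrt\lambda$ and $b-a\ge c\log(x/y)/\sqrt\lambda$ for large $n$. Since $F_j^\pm(t_1)\le\P(\pm S_j\ge b\mid\cG)$ and $F_j^\pm(t_0)\ge\P(\pm S_j>a\mid\cG)$, this proves \eqref{eq:decay}.

\Step{5}{Thresholds in the extreme tail}
Let $\kappa=1$. Let $\cF$ be generated by $\cG$, the non-null statistics, the signs of the null statistics, the set $\{j:|W_j|\le t_0\}$, and the values of $W_j$ on that set. The event $\{L<t_0\}$ belongs to $\cF$. Given $\cF$, the statistics remain independent, and for $t\ge t_0$ their tails are
\[
\tilde F_j^\pm(t)=\1(\pm W_j>t_0)F_j^\pm(t)/F_j^\pm(t_0),
\]
with $0/0=0$. Put $\tilde\Lambda^\pm=\sum_j\tilde F_j^\pm$ and $q_j=\tilde F_j^+(t_1)+\tilde F_j^-(t_1)$. Let $\FDP'$ be the FDP of the rule restricted to $t\ge t_1$. By Lemma~\ref{lem:loo}(b),
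\begin{equation}\label{eq:edge}
E(\FDP'\mid\cF)\le\alpha+\Xi,\qquad\Xi=\sup_{t\ge t_1}|\tilde\Lambda^+(t)-\tilde\Lambda^-(t)|+2\sum_jq_j^2.
\end{equation}

For $j\ne l$, conditional independence gives $E\{\tilde F_j^\pm(t)\tilde F_l^\pm(t)\}=\P(\pm W_j>t,\ \pm W_l>t)$. Step~2 therefore shows that, for fixed $z\in(0,y]$,
\[
E[\tilde\Lambda^\pm\{t(z)\}-z]^2\le E\sum_jq_j^2+o(1),\qquad E\{\tilde\Lambda^\pm(t_1)^2\}\le y^2+y+o(1).
\]
By \eqref{eq:decay}, $\max_jq_j\le\zeta$ w.h.p., and always $q_j\le1$. The Cauchy--Schwarz inequality gives
\[
E\sum_jq_j^2\le E\Big(\max_jq_j\sum_jq_j\Big)\le3y\zeta+o(1).
\]
Use these bounds at $z=y/J,2y/J,\ldots,y$ for an integer $J$, and interpolate by monotonicity. We get
\[
\limsup_nE(\Xi)\le2y/J+2\sqrt{3Jy\zeta}+6y\zeta.
\]
Letting $x\to\infty$ and then $J\to\infty$ shows that $\lim_{x\to\infty}\limsup_nE(\Xi)=0$ for each fixed $y$.

\Step{6}{Joining the two ranges}
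If $L\ge t_1$ then $\FDP=\FDP'$. Hence
\[
\FDP\le\FDP\,\1(L<t_0)+\1\{y\le\Gamma(L)\le x\}+\FDP'\,\1(L\ge t_0).
\]
By \eqref{eq:bulk}, the first term has mean at most $\alpha\,\P(L<t_0)+Cx^{-1/4}+o(1)$. Since $\{L\ge t_0\}\in\cF$, \eqref{eq:edge} shows that the last has mean at most $\alpha\,\P(L\ge t_0)+E(\Xi)$.

Pass to a subsequence along which the FDR tends to its upper limit and the law of $\Gamma(L)$ converges weakly on $[0,\infty]$ to some $\mu$. This choice does not involve $x$ or $y$. Then
\[
\limsup_n\FDR\le\alpha+Cx^{-1/4}+\mu([y,\infty))+\limsup_nE(\Xi).
\]
Let $x\to\infty$ and then $y\to\infty$. The sets $[y,\infty)$ decrease to the empty set, so part~(a) follows.\qed

\medskip
\noindent\emph{Recovering \cite[Theorem~1]{WRZ}.} That theorem assumes $\psi_j\ge0$, and imposes the expansion and the moment and weight conditions for all $j\in[p]$. It also assumes that $p_{1*}\to\infty$ indices have $\psi_j\sqrt{n/\log p}\to\infty$. Truncation as in Step~1 and Bernstein's inequality given the resplits show that, w.h.p., $|\hat\psi_j-\psi_j|\le C\sqrt{\log p/n}$ and $\hat\beta_j\in[c,C]$ for all $j\in[p]$. For a large constant $C'$ and $t=C'\sqrt{\log p/n}$, no $W_j$ is then below $-t$, and all strong signals exceed $t$. So $t$ is admissible and $|\cA|\ge p_{1*}$. Theorem~\ref{thm:main}(b) gives $\FDP\le\alpha+o_p(1)$.

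\subsection{Proofs of Theorem~\ref{thm:slow} and Corollary~\ref{cor:linear}}

\begin{proof}[Proof of Theorem~\ref{thm:slow}]
Let $r=1$ in (a). In (b) let $r=r_n$, which we may assume is at most $p$. By Theorem~\ref{thm:finite}, it suffices to show that $\Delta_r=o_p(1)$ for the choice \eqref{eq:choice}. Put
\[
G_j=\sum_k\sum_{i\in I_k}(d_{ji}-a_{jk})^2,\qquad g_j=n\sum_k(a_{jk})_++\Big\{\sum_k\sum_{i\in I_k}(d_{ji}-a_{jk})\Big\}^2.
\]
Fold $k$ is independent of $\hat f_k$. Markov's inequality given $\hat f_k$, applied to each fold, shows that $\sum_{j\in\cH_0}(G_j+g_j)=o_p(r\sqrt n)$. Also, $M(d_j,1)\le2G_j$ and $1\vee h_j\le1+g_j$.

Chebyshev's inequality for the U-statistic on the first fold gives $M((2\ell_i)_{i\le n},1)\ge4c_1n$ w.h.p., for a constant $c_1>0$. Work on this event. Call $j\in\cH_0$ bad if $M(d_j,1)>c_1n$. There are $o_p(r)$ bad indices, and each has $\delta_j\le1$.

The map $u\mapsto M(u,1)^{1/2}$ is even and subadditive. So every other null satisfies $M(u_j,1)\ge c_1n$, and $\delta_j\le(1+g_j)/\sqrt{c_1n}$ by \eqref{eq:scale}. Take $\eta=2/\sqrt{c_1n}$. For these nulls, $\delta_j>\eta$ forces $g_j>1$, whence $\delta_j\1(\delta_j>\eta)\le2g_j/\sqrt{c_1n}$. These terms sum to $o_p(r)$. Finally, $\eta\sqrt{\log(ep)}\to0$.
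\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
Let $x_0$ be the agent and $e_k=\hat b_k-b$; we may restrict attention to $\|e_k\|_2^2\le C$. Given $\hat f_k$, the residual $\varepsilon_k=\varepsilon-X^\T e_k$ of a new observation is centered Gaussian with variance in $[1,C]$. This gives the non-degeneracy condition of Theorem~\ref{thm:slow}. The loss increment is
\[
\hat b_{kj}^2(X_j-x_0)^2+2\hat b_{kj}(X_j-x_0)\varepsilon_k.
\]
Hence $a_{jk}=(1+x_0^2)\hat b_{kj}^2-2\hat b_{kj}(\Sigma e_k)_j$ and $w_{jk}\le C\hat b_{kj}^2$. On $\cH_0=\{j:b_j=0\}$ we have $\hat b_{kj}=e_{kj}$. Therefore $B_n\le C\sum_k\|e_k\|_2^2=o_p(r_n/\sqrt n)$.

It remains to show that $|\cA|\ge r_n/2$ w.h.p. Let $\epsilon_n=\sqrt{\log p/n}$. Given $\hat f_k$, the losses on fold $k$ are uniformly subexponential. By Bernstein's inequality, w.h.p.\ all $j\in[p]$ satisfy
\[
\Big|\hat\psi_j-K^{-1}\sum_ka_{jk}\Big|\le C\epsilon_n,\qquad 1/2\le\hat\beta_j\le C.
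\]
Moreover, $a_{jk}\ge b_j^2/4-e_{kj}^2-2(\Sigma e_k)_j^2$. All but $o_p(r_n)$ indices satisfy $\sum_k\{e_{kj}^2+2(\Sigma e_k)_j^2\}\le n^{-1/2}$, and for these $\hat\psi_j\ge b_j^2/4-C\epsilon_n$. At $t=C'\epsilon_n$ with $C'$ large, there are thus $o_p(r_n)$ statistics below $-t$ and at least $r_n-o_p(r_n)$ above $t$. So w.h.p.\ $t$ is admissible and $|\cA|\ge r_n/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $X$ be uniform on $\{-1,1\}^p$. Independently, let $Y$ equal $\pm1$ with probability $\rho/2$ each and $0$ otherwise, where $\rho\in(0,1/8]$ is a constant chosen below. Then $f^*=0$ and $\nu_j=\nu_0=Y^2-\rho$. Use the agent $0$ and, for $0<\tau\le1$, the learner
\[
\hat f_k(x)=\sum_j\tau_j(1-x_j^2),\qquad\tau_j=(-1)^j\tau.
\]
It equals $f^*$ on the support of $X$, and equals $\tau_j$ when the $j$th covariate is replaced. Let $N=\sum_iY_i^2$, $\bar Y=n^{-1}\sum_iY_i$ and $J_j=\sum_{i:s_{ji}=1}Y_i^2$. Then
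\begin{equation}\label{eq:ex}
n\hat\psi_j=4J_j-2N+\sqrt nR_{n,j},\qquad\sqrt nR_{n,j}=n\tau^2-4\tau_j\sum_{i:s_{ji}=1}Y_i,
\end{equation}
and $\hat\beta_j=N/n+\tau^2-2\tau_j\bar Y$. W.h.p., the fraction of nonzero responses in every fold lies in $[\rho/2,2\rho]$, and we work on this event. Since all covariates are null, $\FDP=1$ as soon as some $t$ is admissible.

\medskip\noindent\emph{Part (a).} Take $\rho\le a/4$. Since $|R_{n,j}|\le3\sqrt n\,\tau$, the remainder can be made as small as prescribed. As $Y_i^2-\tau_jY_i\ge0$, \eqref{eq:ex} gives $n\hat\psi_j>-2N$ for all $j$. So no $W_j$ lies below $-t$, where $t=2N\max_l\hat\beta_l/n$.

At least $\lfloor p/2\rfloor$ indices satisfy $\tau_j\bar Y\le0$, and they have the largest weight. For such an index, $J_j=N$ implies $n\hat\psi_j>2N$ and hence $W_j>t$. Each fold has at most $m/2$ nonzero responses, so $\P(J_j=N\mid\cG)\ge4^{-N}\ge4^{-2\rho n}$. Since $p\,4^{-2\rho n}\to\infty$, conditional independence shows that w.h.p.\ at least $1/\alpha$ statistics exceed $t$. Thus $\FDR\to1$.

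\medskip\noindent\emph{Part (b).} Take $p=n$ and $\tau^2=a(n\log p)^{-1/2}$. By Hoeffding's inequality, the sums of $Y_i$ in \eqref{eq:ex} are uniformly $O_p(\sqrt{n\log p})$. So $\sqrt nR_{n,j}=\{1+o_p(1)\}n\tau^2$ uniformly, which is the stated remainder. Also $\hat\beta_j/\hat\beta_1=1+O_p(\tau/\sqrt n)$ uniformly, and $|\hat\psi_j|\le C$. With $h=\lfloor n\tau^2/8\rfloor$, it follows that w.h.p.
\begin{equation}\label{eq:shift}
\tilde W_j:=nW_j/(4\hat\beta_1)\ge J_j-N/2+h\qquad\text{for all }j.
\end{equation}

Given $\cG$, the $J_j$ are independent, identically distributed and symmetric about $N/2$. Their law is a convolution of hypergeometric laws, so it is log-concave, and so is $G(k)=\P(J_j\ge k\mid\cG)$. Choose $A\ge1$, depending only on $\alpha$ and $\epsilon$, such that any binomial variable with mean at least $A$ is at least $1/\alpha$ with probability at least $1-\epsilon/2$. Let $k_0$ be the largest integer with $G(k_0)\ge A/p$, and put $z=k_0-N/2$. For large $n$, symmetry and \eqref{eq:subg} give $0\le z\le\sqrt{N\log p}$.

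Now $G(\lceil N/2\rceil)\ge1/2$ and $G(k_0+1)<A/p$. By log-concavity,
\[
p\,G(k_0+1+h)\le A\exp\Big[-\frac{h\log\{p/(2A)\}}{z+1}\Big]\le A\exp\Big\{-\frac a{8\sqrt{2\rho}}+o(1)\Big\}.
\]
Choose $\rho$ so small that the right side is eventually below $\epsilon/2$. By symmetry, with conditional probability at least $1-\epsilon/2$, no $j$ has $J_j-N/2<-z-h$. With conditional probability at least $1-\epsilon/2$, at least $1/\alpha$ indices have $J_j\ge k_0$. When both events and \eqref{eq:shift} hold, $z$ is admissible for the $\tilde W_j$. Hence $\liminf\FDR\ge1-\epsilon$.\qed

\subsection{Basic lemmas}

The following two published results were used in Appendix~\ref{app:general}.

\begin{lemma}[Zaitsev {\cite[Theorem~1.1]{Zai}}]\label{lem:zaitsev}
Let $S$ be a sum of independent centered random vectors in $\bR^d$, $d\le2$, each of norm at most $\tau$. Let $G$ be centered Gaussian with the covariance of $S$. For every $\epsilon>0$ and every Borel set $B$ with $\epsilon$-neighborhood $B^\epsilon$,
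\[
\P(S\in B)\le\P(G\in B^\epsilon)+C\exp(-c\epsilon/\tau),
\]
where $c$ and $C$ are absolute. The same holds with $S$ and $G$ interchanged.
\end{lemma}

\begin{lemma}[Devroye and Lugosi {\cite[Theorem~2.1]{DL}}]\label{lem:DL}
Let $S$ be a linear combination of independent uniform signs, with variance $\varsigma^2$. For $b>a>0$ with $q=\P(S>a)>0$,
\[
\P(S\ge b)\le\frac{(288/5)\,\varsigma^2q}{(b-a)^2\log\{e^2/(2q)\}}\le\frac{116\,\varsigma^4}{a^2(b-a)^2}\,q.
\]
\end{lemma}

The first inequality is the cited theorem with $v=4\varsigma^2$. The second uses Hoeffding's bound $q\le\exp\{-a^2/(2\varsigma^2)\}$, and the resulting estimate is trivial when $q=0$.

\end{document}
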